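\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{A Short Proof of NP-Completeness for Cooperation\\ in Pivotal Participation Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Why is it hard to tell whether self-interested agents can fund a public project? Chen, Tao and Yu proved that it is NP-complete to decide whether a \emph{pivotal participation game} has a pure Nash equilibrium in which the project succeeds. We give a short, self-contained proof of their theorem by a direct reduction from Subset Sum. We add identical agents of smallest endowment, and arrange that no cooperation can do without one of them. Her incentives then fix the total contribution exactly. The reduction uses one large constant and needs no case analysis.
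\end{abstract}

\section{Introduction}

Imagine landowners who may each give a whole plot to a nature reserve, which opens only if it reaches a minimum area. A donor keeps her pledge if the reserve is large enough to repay her, yet small enough that it would fail without her. Can some group of donors meet both demands at once? Chen, Tao and Yu~\cite{CTY} modeled such situations by the \emph{pivotal participation game} and proved that this question is NP-complete~\cite[Theorem~3.5]{CTY}.

Their proof rests on one observation: the rewards and the threshold can be tuned so that the poorest agent participates at exactly one value of the total contribution. However, an equilibrium might leave that agent out, and much of their proof serves to exclude this possibility. They start from Partition with equal cardinalities, and introduce two large constants of different scales and a second special agent. They then treat three cases, according to which special agents participate, using a parity argument and several estimates on the number of participants.

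We prove the same theorem (Theorem~\ref{thm:npc}) with an instance in which this difficulty does not arise. Given $k$ numbers, we create one agent for each number and $k+1$ \emph{copies of the poorest agent}. The first $k$ agents together own too little to make participation worthwhile for anyone. So every cooperation includes a copy, and the total contribution is fixed. This one inequality replaces the second scale, the second special agent, the parity argument and the cases. The copies also pad any subset of the numbers to size $k+1$, so we can start from ordinary Subset Sum. Its NP-hardness is the only result that we use without proof.

\paragraph{Related works.}
Participation games with identical endowments go back to Palfrey and Rosenthal~\cite{PR}. The closest work to ours is~\cite{CTY}. From it we take the equilibrium condition, which we reprove as Proposition~\ref{prop:NE}, and the tuning of rewards and threshold described above. Padding a list with zeros and adding a large constant to every entry is a folklore way to control cardinality in Subset Sum. Our contribution is to let the padding also play the role of the poorest agent.

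Cooperative equilibria are inclusion-minimal knapsack covers, whose complements are inclusion-maximal packings~\cite{FLS}; see~\cite{CFPR} for a recent account. Finding a lightest maximal packing is the lazy bureaucrat problem~\cite{ABMS} with a common release time and deadline, which Gai and Zhang~\cite{GZ} proved NP-hard. Gourv\`es, Monnot and Tlilane~\cite{GMT} use shifted weights and an extra item in a hardness proof for a version with digraph constraints. One could derive hardness for the game from~\cite{GZ}, but that would only move the work into the citation. We do not use these results, and we claim no priority for padding arguments in the knapsack setting.

\section{Model}\label{sec:model}

We follow the notation of~\cite{CTY}. A game $(\vec e,\vec m,\tau)$ specifies a \emph{threshold} $\tau\ge0$ and, for each agent $i\in[n]$, an \emph{endowment} $e_i\ge0$ and a \emph{reward level} $0<m_i<1$. As inputs, these numbers are rationals written in binary. A strategy profile is the set $S\subseteq[n]$ of agents who participate by giving up their whole endowment. With $e(S)=\sum_{j\in S}e_j$, the utility of agent $i$ is
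\begin{equation}\label{eq:utility}
U_i(S)=e_i\mathbf 1[i\notin S]+m_i\,e(S)\,\mathbf 1[e(S)\ge\tau].
\end{equation}
We call $S$ a \emph{Nash equilibrium} if no single agent strictly gains by joining or leaving it. The equilibrium is \emph{cooperative} if also $e(S)\ge\tau$, that is, if the project succeeds.

\section{Best Response and Nash Equilibria}

A participant may leave because the total is too small, or because it is too large. The following example, an instance of our reduction, shows both effects.

\begin{example}\label{ex:small}
Let $\vec e=(9,11,8,8,8)$, $m_i=e_i/27$ and $\tau=20$. With contributions $9+8+8=25$, each participant receives less than her endowment and prefers to leave. With $9+11+8=28$, the participant with endowment $8$ prefers to free ride, as the other two reach the threshold. With $11+8+8=27$, every participant is needed and breaks even, and we have a cooperative Nash equilibrium.
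\end{example}

These two effects are the only obstacles to cooperation.

\begin{proposition}[{cf.~\cite[Proposition~3.4]{CTY}}]\label{prop:NE}
Suppose that all endowments are positive and $e(S)\ge\tau$. Then $S$ is a Nash equilibrium if and only if
\begin{equation}\label{eq:NE}
\frac{e_i}{m_i}\le e(S)<\tau+e_i\qquad\text{for all } i\in S.
\end{equation}
\end{proposition}

\begin{proof}
By~\eqref{eq:utility}, an agent $i\notin S$ loses $(1-m_i)e_i>0$ by joining. An agent $i\in S$ gains this amount by leaving if $e(S)-e_i\ge\tau$. Otherwise, leaving changes her utility from $m_ie(S)$ to $e_i$. So she cannot gain exactly when $e(S)-e_i<\tau$ and $e_i\le m_ie(S)$.
\end{proof}

\subsection{Hardness of Cooperation}

\begin{theorem}[{\cite[Theorem~3.5]{CTY}}]\label{thm:npc}
It is NP-complete to decide whether a given pivotal participation game admits a cooperative Nash equilibrium.
\end{theorem}

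\begin{proof}
Given $S$, we can test $e(S)\ge\tau$ and evaluate all $n$ unilateral deviations by~\eqref{eq:utility} in polynomial time. Hence the problem is in NP.

For hardness we use Subset Sum, which is NP-complete~\cite[Problem~SP13]{GJ}: given positive integers $c_1,\dots,c_k$ and $B$, with $k\ge1$, is there a set $T\subseteq[k]$ whose sum $c(T):=\sum_{i\in T}c_i$ equals $B$?

Append $k+1$ zeros $c_{k+1}=\dots=c_{2k+1}=0$, and let
\[
N=1+B+c([k]),\qquad L=(k+1)N+B.
\]
The game has $2k+1$ agents, with
\[
e_i=N+c_i,\qquad m_i=\frac{e_i}{L},\qquad \tau=L-N+1.
\]
Call the last $k+1$ agents \emph{fillers}; each has endowment $N$. The construction takes polynomial time. We have $0<\tau\le L$, and $0<m_i<1$ because $0<e_i<2N<L$. Condition~\eqref{eq:NE} now reads
\begin{equation}\label{eq:window}
L\le e(S)<L+1+c_i\qquad\text{for all } i\in S.
\end{equation}

Suppose that $c(T)=B$ for some $T\subseteq[k]$. Add fillers to $T$ to obtain a set $S$ of $k+1$ agents. Then $e(S)=(k+1)N+B=L\ge\tau$ and~\eqref{eq:window} holds, so $S$ is a cooperative Nash equilibrium.

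Conversely, let $S$ be a cooperative Nash equilibrium. It is nonempty since $\tau>0$, so~\eqref{eq:window} gives $e(S)\ge L$. The first $k$ agents together own only $kN+c([k])<L$, so $S$ contains a filler. For this filler,~\eqref{eq:window} gives $e(S)<L+1$. As $e(S)$ is an integer, it equals $L$; that is,
\[
|S|\,N+c(S)=(k+1)N+B.
\]
Both $c(S)$ and $B$ lie in $\{0,\dots,N-1\}$, so reducing modulo $N$ gives $c(S)=B$. Thus $T=S\cap[k]$ solves the Subset Sum instance.
\end{proof}

\begin{remark}
The proof in~\cite{CTY} also shows that, for a NO instance, no nonempty profile is a Nash equilibrium. The same holds here: in a profile where the project fails, a participant has utility $0$ and gains $e_i>0$ by leaving.
\end{remark}

\section{Discussion and Conclusion}

When all agents break even at the same total, a cooperation must reach that total, and its poorest member limits how far it can overshoot. Making the poorest type of agent unavoidable turns these two bounds into a Subset Sum equation. Example~\ref{ex:small} is the game obtained from $(c_1,c_2)=(1,3)$ and $B=3$.

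The inapproximability results for external investment and matching funds~\cite[Theorems~4.3 and~4.11]{CTY} are deduced there from the statement of Theorem~\ref{thm:npc}, with no use of the particular reduction. The proof above therefore serves for them as well.

\begin{thebibliography}{9}

\bibitem{ABMS}
E.~M. Arkin, M.~A. Bender, J.~S.~B. Mitchell, and S.~S. Skiena.
The lazy bureaucrat scheduling problem.
\emph{Information and Computation}, 184(1):129--146, 2003.

\bibitem{CTY}
Y.~Chen, B.~Tao, and F.-Y. Yu.
Cooperation in threshold public projects with binary actions.
arXiv:2105.08572, 2021. Short version in \emph{IJCAI 2021}. Statement numbers refer to the arXiv version.

\bibitem{CFPR}
F.~Ciccarelli, F.~Furini, U.~Pferschy, and E.~Rener.
Inclusion-wise extremal knapsack problems are (mostly) hard to approximate.
arXiv:2610.18017, 2026.

\bibitem{FLS}
F.~Furini, I.~Ljubi\'c, and M.~Sinnl.
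An effective dynamic programming algorithm for the minimum-cost maximal knapsack packing problem.
\emph{European Journal of Operational Research}, 262(2):438--448, 2017.

\bibitem{GZ}
L.~Gai and G.~Zhang.
On lazy bureaucrat scheduling with common deadlines.
\emph{Journal of Combinatorial Optimization}, 15(2):191--199, 2008.

\bibitem{GJ}
M.~R. Garey and D.~S. Johnson.
\emph{Computers and Intractability: A Guide to the Theory of NP-Completeness}.
W.~H. Freeman, 1979.

\bibitem{GMT}
L.~Gourv\`es, J.~Monnot, and L.~Tlilane.
Subset sum problems with digraph constraints.
arXiv:1609.01078, 2016.

\bibitem{PR}
T.~R. Palfrey and H.~Rosenthal.
Participation and the provision of discrete public goods: a strategic analysis.
\emph{Journal of Public Economics}, 24(2):171--193, 1984.

\end{thebibliography}

\end{document}
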